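\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{Ass}[Thm]{Assumption}
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\pf}{\noindent{\it Proof: }}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}
\title{Obtaining Gaussian Entry-Wise Confidence Bounds for Rank-One
Matrix Completion from Two Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kir\'aly and Theran gave the best linear estimate for the logarithm of a single
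entry of an incomplete, noisy rank-one matrix. Its variance is an effective
resistance $R$, and at confidence $1-\delta$ its worst-case error is of order
$\sqrt{R/\delta}$. For independent noise of which only the variances are known,
we lower this to $(1+o(1))\sqrt{2R\log(1/\delta)}$. No estimator does better,
even for Gaussian noise. The result holds for every mask and every entry as soon
as this radius is small compared with the noise level of one observation, and
it does not involve the size of the matrix. A variant has the optimal order of
error when some observations are corrupted. The estimators trim a random path
in the completion graph.
\end{abstract}

\section{Introduction}

Entry-wise matrix completion asks for one entry of a partially observed
low-rank matrix, together with an error bar. For rank one and multiplicative
noise with known variances, \citet[Proposition 3.8]{KT13} found the combination
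of path estimates with least variance. That variance is the effective resistance
$R$ between the row and the column of the entry, as in estimation from relative
measurements \citep{BH07}. \citet{CXY24} studied the same linear model, proved
deviation bounds for light-tailed noise, and showed that $R$ is the minimax
rate. \citet{HOS20} treat the error of the whole matrix under small
perturbations, and \citet{MO20} treat recovery from corrupted entries.

A variance gives a weak error bar. If only two moments of the noise are
controlled, the linear estimate needs a radius of order $\sqrt{R/\delta}$ at
confidence $1-\delta$, on every mask (Example~\ref{ex:linear}). For the mean of
$N$ independent samples this defect can be repaired. \citet{Cat12} attains the
Gaussian radius, constant included, when $\log(1/\delta)=o(N)$; see also
\citet{DLLO16} and \citet{LV21}. Trimmed means attain its order and tolerate
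corruptions \citep{LM21,OOR25}. These are the closest results to ours, and they
cover masks made of disjoint paths of equal variance. On a general mask the
paths overlap, and there can be almost as many unknowns as observations. There
are then no evident independent groups over which to take a median, and no
accurate residuals to clip.

We show that Catoni's theorem nevertheless holds for every entry of every mask.
The sample size is replaced by $1/\iota$, where $\iota$ is the largest weight
that the linear estimate gives to one observation. One always has
$\iota\le R/\sigma_{\min}^2$, where $\sigma_{\min}^2$ is the least noise
variance. Specifically, we obtain:
\begin{itemize}
\item an estimator of radius $(1+o(1))\sqrt{2R\log(1/\delta)}$ as $\delta\to0$
and $\iota\log(1/\delta)\to0$, uniformly over masks and noise laws
(Theorem~\ref{thm:sharp});
\item an estimator of radius $O(\sqrt{kR_k})$, for $k$ of order
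$h+\log(1/\delta)$, which tolerates $h$ corruptions. Here $R_k$ is the value of
the quadratic program of Kir\'aly and Theran with a box constraint added
(Theorem~\ref{thm:trim});
\item lower bounds showing that the constant $\sqrt2$ and the order of the range
of $\delta$ cannot be improved. They determine the minimax radius up to
universal constants, for all masks, entries, $\delta\le1/4$ and $h$, whenever it
is below $\sigma_{\min}$ (Corollary~\ref{cor:minimax}).
\end{itemize}
The main tool is a packing bound for hitting probabilities that does not depend
on the size of the graph (Lemma~\ref{lem:pack}).

We assume independent noise, whereas Kir\'aly and Theran assume uncorrelated
noise. Under their assumption no such improvement is possible
(Remark~\ref{rem:uncorr}). Our results are statistical: the error bars take
polynomial time to compute, but the running time of the estimates has an
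exponent that grows with $h+\log(1/\delta)$.

\section{The Combinatorics of Random Paths}

Throughout, $C$ denotes a universal constant whose value may change.

\subsection{Known facts on flows}
Let $A$ be an $(m\times n)$ matrix of rank one with positive entries. The
\emph{completion graph} has the rows and columns as vertices and the observed
positions as its edge set $E$. Fix a row $s$ and a column $t$ in the same
component. We want to estimate $a=\log A_{st}$.

Rank one means that $\log A_{ij}=\phi(i)-\phi(j)$ for a function $\phi$ on the
vertices, and every $\phi$ occurs. For an edge $e$ traversed from $v$ to $v'$,
let $y_e$ be the logarithm of the observation, negated if $v$ is a column. Then
\[
y_e=\phi(v)-\phi(v')+\varepsilon_e ,
\]
where the noise $\varepsilon_e$ is centered with variance at most
$\sigma_e^2$, and $\sigma_e>0$ is known. Each $s$--$t$ path $P$ gives the
estimate $L_P=\sum_{e\in P}y_e=a+\sum_{e\in P}\varepsilon_e$. The affine
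combinations of these estimates have the form $\sum_ef_ey_e$ with $f$ a unit flow
from $s$ to $t$. We always orient the edges so that $f_e\ge0$, and we put
\[
V(f)=\sum_e\sigma_e^2f_e^2,\qquad R=\min_fV(f).
\]
The minimizer $f^*$ is the \emph{electrical flow}, and $\sum_ef_e^*y_e$ is the
estimate of Kir\'aly and Theran. By Thomson's principle
\citep[Chapter 2]{LP16}, $\sigma_e^2f_e^*$ is the drop along $e$ of a potential
$\phi^*$ with $\phi^*(s)-\phi^*(t)=R$. So the support of $f^*$ has no directed
cycle, and
\begin{equation}\label{eq:drop}
\sum_{e\in P}\sigma_e^2f_e^*=R
\end{equation}
for every directed $s$--$t$ path $P$ in it. In particular,
\begin{equation}\label{eq:iota}
\iota:=\max_ef^*_e\le R/\sigma_{\min}^2 .
\end{equation}

\begin{Def}
For an integer $k\ge1$, let $R_k$ be the minimum of $V(f)$ over unit flows with
$\max_ef_e\le1/(4k)$.
\end{Def}
If $4k\iota\le1$, then $R_k=R$. By the max-flow min-cut theorem, $R_k$ is
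finite exactly when $4k\le\kappa$, where $\kappa$ is the least number of edges
separating $s$ from $t$. The minimizer is again acyclic, because subtracting a
directed cycle lowers $V$ and preserves the constraint.

\subsection{Hitting functions}
Fix an acyclic unit flow $f$ and discard the edges with $f_e=0$. Let $P$ be the
random path that starts at $s$ and leaves each vertex along an outgoing edge
chosen with probability proportional to $f$. Denote its law by $\mu$. This
construction is classical \citep[Chapter 3]{LP16}. The path ends at $t$, and
$\mu(e\in P)=f_e$ by induction along a topological order. The probability of a
path is the product of its edge flows divided by the product of the flows
through its inner vertices. Hence the reversed path is the random path of the
reversed flow. Given $e\in P$, the parts before and after $e$ are independent.

\begin{Def}
For a set $W$ of edges, put
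\[
\pi(W)=\mu(P\cap W\ne\emptyset),\qquad
q_W(e)=\mu(P\cap W\ne\emptyset\mid e\in P).
\]
Let $q_W^+(e)$ and $q_W^-(e)$ be the conditional probabilities, given $e\in P$,
that $P$ meets $W$ at or after $e$, and at or before $e$, respectively. For
$W=\{w\}$ we write $q_w$ and $q_w^\pm$.
\end{Def}

\begin{Lem}\label{lem:basic}
Let $W$ be any set of edges.
\begin{itemize}
\item[(i)] $q_W=q_W^++q_W^--q_W^+q_W^-$.
\item[(ii)] For each choice of sign, there are $\alpha_w\in[0,1]$ with
$q_W^\pm=\sum_{w\in W}\alpha_wq_w^\pm$ and $\pi(W)=\sum_{w\in W}\alpha_wf_w$.
\item[(iii)] If $f=f^*$, then $\sum_e\sigma_e^2f_e^2\,q_W(e)=R\,\pi(W)$.
\end{itemize}
\end{Lem}
\pf (i) is the independence of past and future. For (ii) with sign $+$, split
according to the last edge of $W$ on $P$. The coefficient $\alpha_w$ is the
probability, given $w\in P$, that no edge of $W$ follows $w$. For sign $-$,
reverse the flow. The sum in (iii) is the $\mu$-expectation of
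$\mathbf 1\{P\cap W\ne\emptyset\}\sum_{e\in P}\sigma_e^2f_e$, so (iii) follows
from \eqref{eq:drop}.\eop

For $z\in\mathbb R^E$ with Euclidean length $|z|$, put
$\langle q,q'\rangle=\sum_ez_e^2q(e)q'(e)$, and let $\|\cdot\|$ be the
associated norm on functions on the support of $z$. If $\|q_w^+\|>0$, put
$\hat q_w=q_w^+/\|q_w^+\|$. However large the graph is, these vectors point in
few directions.

\begin{Lem}\label{lem:pack}
Let $|z|=1$, $b>0$ and $0<\gamma\le1$. Suppose that the edges $w_1,\dots,w_M$
satisfy $\|q^+_{w_i}\|\ge b$, and $\|\hat q_{w_i}-\hat q_{w_j}\|\ge\gamma$ for
$i\ne j$. Then $M\le4\gamma^{-4}b^{-2}$.
\end{Lem}
\pf Call these edges marked. Let $r_j(e)$ be the probability, given $e\in P$,
that $w_j$ is the first marked edge at or after $e$. Let $Q_{ij}$ be the
probability, given $w_i\in P$, that the next marked edge is $w_j$. Then
$\sum_jr_j\le1$, $\sum_jQ_{ij}\le1$, and by the Markov property
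\[
q_{w_j}^+=r_j+\sum_{i\ne j}Q_{ij}\,q_{w_i}^+ .
\]
Take the inner product with $\hat q_{w_j}$ and use
$\langle\hat q_{w_i},\hat q_{w_j}\rangle\le1-\gamma^2/2$. This gives
\[
\|q_{w_j}^+\|\le\|r_j\|+(1-\gamma^2/2)\sum_{i\ne j}Q_{ij}\|q_{w_i}^+\| .
\]
Now sum over $j$. Since $\sum_j\|r_j\|^2\le1$,
\[
\frac{\gamma^2}2Mb\le\frac{\gamma^2}2\sum_j\|q_{w_j}^+\|
\le\sum_j\|r_j\|\le\sqrt M ,
\]
which is the claim.\eop

\begin{Thm}\label{thm:rad}
Let $\xi_e$ be independent uniform signs, $Z(q)=\sum_e\xi_ez_eq(e)$, and
$\rho=\max_{|W|\le k}\|q_W^+\|$. Then
\[
\E\max_{|W|\le k}|Z(q_W^+)|\le C\sqrt{k\rho\,|z|}.
\]
The same holds with $q^-$ in place of $q^+$.
\end{Thm}
\pf By reversal and scaling it suffices to treat $q^+$ with $|z|=1$. We expand
$q_W^+$ by Lemma~\ref{lem:basic}(ii). For $b=\frac12,\frac14,\dots$ we bound
the contribution of the edges in $E_b=\{w:b<\|q_w^+\|\le2b\}$ by chaining. Edges
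with $\|q_w^+\|=0$ contribute nothing.

For $j\ge0$, let $N_j$ be a maximal $2^{-j-1}$-separated subset of
$\{\hat q_w:w\in E_b\}$. For large $j$ it is the whole set, and
$|N_j|\le64\cdot16^jb^{-2}$ by Lemma~\ref{lem:pack}. Give each point of
$N_{j+1}$ a parent in $N_j$ within distance $2^{-j-1}$. Following parents from
a fixed large level assigns to each $w\in E_b$ a root $v\in N_0$ with
$\|\hat q_w-v\|\le1$, that is, $\langle\hat q_w,v\rangle\ge\frac12$.

Let $Z_v$ be the maximum of $|Z(\hat q_w)|$ over the $w$ with root $v$, or zero
if there is none. It is at most $|Z(v)|$ plus the sum, over the levels, of the
largest increment of $Z$ between a descendant of $v$ and its parent. By
Minkowski's inequality and $\E Z(q)^6\le15\|q\|^6$,
\begin{equation}\label{eq:six}
\E\Big(\sum_vZ_v^6\Big)^{1/6}\le C\sum_{j\ge0}2^{-j}|N_j|^{1/6}\le Cb^{-1/3}.
\end{equation}
H\"older's inequality then gives
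\begin{equation}\label{eq:two}
\E\Big(\sum_vZ_v^2\Big)^{1/2}\le C|N_0|^{1/3}b^{-1/3}\le Cb^{-1}.
\end{equation}

Given $W$ with $|W|\le k$, put $g_v=\sum\alpha_wq_w^+$ and
$\beta_v=\sum\alpha_w\|q_w^+\|$, both sums running over the $w\in W\cap E_b$
with root $v$. Then $\|g_v\|\ge\langle g_v,v\rangle\ge\beta_v/2$. The $g_v$ are
nonnegative and their sum is at most $q_W^+$, so $\sum_v\|g_v\|^2\le\rho^2$.
Consequently
\[
\|\beta\|_1\le2kb,\qquad\|\beta\|_2\le2\rho,\qquad
\|\beta\|_{6/5}\le\|\beta\|_1^{2/3}\|\beta\|_2^{1/3}\le2(kb)^{2/3}\rho^{1/3}.
\]
The contribution of $E_b$ to $|Z(q_W^+)|$ is at most $\sum_v\beta_vZ_v$. By
\eqref{eq:six} and \eqref{eq:two}, its maximum over $W$ has expectation at most
$C\min\{\rho/b,\ (k^2\rho b)^{1/3}\}$. Both terms equal $\sqrt{k\rho}$ at
$b=\sqrt{\rho/k}$, and the minimum decays geometrically on either side. Summing
over $b$ finishes the proof.\eop

\section{Trimmed Path Estimates for an Entry and Their Error}

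\subsection{The noise model}
\begin{Ass}\label{ass}
The $\varepsilon_e$ are independent, with $\E\varepsilon_e=0$ and
$\E\varepsilon_e^2\le\sigma_e^2$. Their laws are unknown and may differ. After
seeing the data, an adversary may replace up to $h\ge0$ of the $y_e$ by
arbitrary numbers.
\end{Ass}
Fix $0<\delta\le1/4$ and write $\ell=\log(4/\delta)$. An estimator $\hat a$ is a
function of the data. It has \emph{radius} $r$ if $\PP(|\hat a-a|>r)\le\delta$
for all $A$, all admissible noise laws and all adversaries. Let $r^*(\delta,h)$
be the infimum of the radii of all estimators.

\begin{Ex}\label{ex:linear}
Let $h=0$ and $\delta<1/4$, let $f$ be a unit flow, and put
$r^2=V(f)/(2\delta)$. Let $f_e\varepsilon_e=\pm r$ with probability
$\sigma_e^2f_e^2/(2r^2)$ each, and $\varepsilon_e=0$ otherwise. Exactly one term
is nonzero with probability at least $2\delta(1-2\delta)>\delta$. So on every
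mask, every estimate $\sum_ef_ey_e$ needs a radius of at least
$\sqrt{R/(2\delta)}$.
\end{Ex}

\subsection{Trimming and its error bound}
For an acyclic unit flow $f$ and a set $W$ with $\pi(W)<1$, average the path
estimates that avoid $W$:
\[
X(W)=\frac1{1-\pi(W)}\sum_{P:\,P\cap W=\emptyset}\mu(P)L_P .
\]
Put $x_e=f_e\varepsilon_e$. If $W$ contains all corrupted edges, then
\begin{equation}\label{eq:err}
X(W)-a=\frac1{1-\pi(W)}\sum_e(1-q_W(e))\,x_e .
\end{equation}

\begin{Def}
Let $f$ attain $R_k$. The \emph{trimmed path estimate} is
\[
\hat a_k=\min_{|S|\le k}\ \max_{|S'|\le k}X(S\cup S').
\]
\end{Def}
This is well defined, since $\pi(S\cup S')\le\frac12$. For internally disjoint
paths with equal flows, it is the usual trimmed mean of the $L_P$.

We use three standard facts.
\begin{itemize}
\item[(F1)] A sum of independent indicators with mean at most $M$ exceeds $2M+u$
with probability at most $e^{-u}$ (Chernoff's bound).
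\item[(F2)] Let $\zeta_e$ be independent and centered with $|\zeta_e|\le2T$. Let
$H=\max_q|\sum_eq(e)\zeta_e|$, over a finite set of $[0,1]$-valued functions
with $\sum_eq(e)^2\E\zeta_e^2\le\vartheta$. Then
$H\le C(\E H+\sqrt{\vartheta u}+Tu)$ with probability at least $1-e^{-u}$. This
is Talagrand's inequality, in the form of \citet{KR05}.
\item[(F3)] The expected maximum of the absolute values of centered independent
sums is at most twice that of the uncentered sums with random signs. Applying
to each term of the signed sums a $1$-Lipschitz map that fixes $0$ at most
doubles the latter. These are symmetrization and contraction
\citep[Lemma 6.3, Theorem 4.12]{LT91}.
\end{itemize}

\begin{Prop}\label{prop:unif}
Let $f$ be an acyclic unit flow with $V(f)=1$. For $T>0$ put
$\bar x_e=x_e\mathbf 1\{|x_e|\le T\}$, and let
$\vartheta=\max_{|W|\le k}\sum_e\sigma_e^2f_e^2q_W(e)\le1$. With probability at
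least $1-e^{-u}$,
\[
\max_{|W|\le k}\Big|\sum_eq_W(e)\bar x_e\Big|\le
C\Big(\sqrt k\,\min\{1,\ \vartheta^{1/4}+(kT^2)^{1/6}\}
+\sqrt{\vartheta u}+Tu\Big)+\frac\vartheta T .
\]
\end{Prop}
\pf All maxima are over $|W|\le k$. Let
$D^\pm=\E\max_W|\sum_e\xi_e\bar x_eq_W^\pm(e)|$. Apply Theorem~\ref{thm:rad}
conditionally on the noise, with $z=\bar x$. As $\E|\bar x|^2\le1$, H\"older's
inequality gives $(D^\pm)^4\le Ck^2\,\E\rho^2$. We have $\E\rho^2\le1$. By (F3)
and $|\bar x_e|\le T$, we also have
\[
\E\rho^2\le\E\max_W\sum_e\bar x_e^2q_W^\pm(e)\le\vartheta+4TD^\pm .
\]
Solving for $D^\pm$ yields
$D^\pm\le C\sqrt k\min\{1,\vartheta^{1/4}+(kT^2)^{1/6}\}$.

In Lemma~\ref{lem:basic}(i), write $4q^+q^-=(q^++q^-)^2-(q^+-q^-)^2$. Squaring
is Lipschitz on $[-2,2]$, so (F3) gives
\[
\E\max_W\Big|\sum_eq_W(e)(\bar x_e-\E\bar x_e)\Big|\le C(D^++D^-).
\]
Now apply (F2). Finally, $x_e$ is centered, so
$|\E\bar x_e|\le\sigma_e^2f_e^2/T$, and the means contribute at most
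$\vartheta/T$.\eop

\begin{Thm}\label{thm:trim}
Under Assumption~\ref{ass}, let $k$ be an integer with
$h+3\ell\le k\le\kappa/4$. With probability at least $1-\delta$,
\[
|\hat a_k-a|\le C\sqrt{kR_k}.
\]
In particular, $r^*(\delta,h)\le C\sqrt{R(\ell+h)}$ whenever
$\iota(\ell+h)\le1/16$.
\end{Thm}
\pf Rescale so that $R_k=1$, and take $T=\ell^{-1/2}$. The expected number of
edges with $|x_e|>T$ is at most $\ell$. Each of the following fails with
probability at most $e^{-\ell}=\delta/4$:
\[
\#\{e:|x_e|>T\}\le3\ell,\qquad
\Big|\sum_e\bar x_e\Big|\le C\sqrt\ell,\qquad
\max_{|W|\le2k}\Big|\sum_eq_W(e)\bar x_e\Big|\le C\sqrt k .
\]
The first is (F1). The second follows from (F2) for the single function $1$ and
from $\sum_e|\E\bar x_e|\le1/T$. The third is Proposition~\ref{prop:unif}.

Assume all three. Let $S_0$ consist of the corrupted edges and those with
$|x_e|>T$, so that $|S_0|\le k$. If $W\supseteq S_0$, then $q_W=1$ on $S_0$, and
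we may replace $x_e$ by $\bar x_e$ in \eqref{eq:err}. Hence
$|X(W)-a|\le C\sqrt k$ for all such $W$ with $|W|\le2k$. The bound follows from
\[
\min_{|S|\le k}X(S\cup S_0)\le\hat a_k\le\max_{|S'|\le k}X(S_0\cup S').
\]
For the last statement take $k=h+\lceil3\ell\rceil\le4(\ell+h)$. Then
$4k\iota\le1$, so $R_k=R$.\eop

Note that $\hat a_k$ depends on the variances only through their ratios.

\subsection{The Gaussian constant}
To reach the constant $\sqrt2$, we charge a price for each deletion and average
over several prices.

\begin{Def}
Let $f=f^*$, and let $J,k\ge1$ be integers with $4k\iota\le1$. For $p>0$ put
\[
H(p)=\min_{|S|\le k}\ \max_{|S'|\le k}\big(X(S\cup S')+p|S|-p|S'|\big).
\]
The \emph{priced path estimate} is
\[
\tilde a=\frac1J\sum_{j=1}^JH(p_j),\qquad p_j=\sqrt{\frac{jR}{J\ell}} .
\]
\end{Def}

\begin{Thm}\label{thm:sharp}
For every $\eta\in(0,1)$ there is a $c(\eta)>0$ with the following property. Let
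the mask, the entry and the variances be arbitrary, let Assumption~\ref{ass}
hold with $h=0$, and suppose $\iota\ell\le c(\eta)$. Put
$J=\lceil\eta^{-2}\rceil$, $B=1+\log(J+3)$ and $k=\lceil(B+2J)\ell\rceil$. Then,
with probability at least $1-\delta$,
\[
|\tilde a-a|\le(1+4\eta)\sqrt{2R\log(4/\delta)} .
\]
By \eqref{eq:iota}, the hypothesis holds whenever
$R\ell\le c(\eta)\sigma_{\min}^2$.
\end{Thm}
The proof is in Appendix~\ref{app}. It shows that $H(p)-a$ is close to the sum
of the $x_e$ clipped at $\pm p$, although the individual $x_e$ cannot in general
be recovered from the data.

\subsection{Lower bounds for all estimators}
The following are two-point arguments of the kind used for the mean by
\citet{Cat12} and \citet{DLLO16}. Let $\Phi$ be the standard normal distribution
function.

\begin{Prop}\label{prop:lower}
For every mask and entry:
\begin{itemize}
\item[(i)] $r^*(\delta,0)\ge\Phi^{-1}(1-\delta)\sqrt R$;
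\item[(ii)] $r^*(\delta,h)\ge\frac14\sqrt{R(\ell+h)}$;
\item[(iii)] $r^*(\delta,0)\ge\frac12\sigma_{\min}\sqrt{\delta^{-1/\kappa}-1}$,
and $r^*(\delta,h)=\infty$ for $h\ge\kappa$.
\end{itemize}
\end{Prop}
\pf (i) Take Gaussian noise and $\phi=\pm\Delta\phi^*/R$, so that $a=\pm\Delta$.
The two mean vectors have Mahalanobis distance $2\Delta/\sqrt R$. So the two
error probabilities of any test add up to at least $2\Phi(-\Delta/\sqrt R)$. If
$\hat a$ has radius $r<\Delta$, its sign is a test with both errors at most
$\delta$. Let $\Delta\downarrow r$.

For (ii) and (iii), let $\phi$ have drops $d_e$ along the edges and
$\phi(s)-\phi(t)=\Delta>0$. Put $\tau_e=d_e^2/(\sigma_e^2+d_e^2)$. Independently,
let $y_e=d_e/\tau_e$ with probability $\tau_e$, and $y_e=0$ otherwise. Then
$y_e$ has mean $d_e$ and variance at most $\sigma_e^2$. Let $N$ be the number of
nonzero $y_e$. If $N\le h$, the adversary can make all data zero, and these are
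also the data for the zero potential without noise. So
$\PP(N\le h)>\delta$ implies $r^*(\delta,h)\ge\Delta/2$.

For $\phi=\Delta\phi^*/R$ we have $\sum_ed_e^2/\sigma_e^2=\Delta^2/R$. Hence
$\PP(N=0)>e^{-\Delta^2/R}$ and $\E N\le\Delta^2/R$. We may thus take
$\Delta^2=R\log(1/\delta)\ge R\ell/2$, or, by Markov's inequality,
$\Delta^2=Rh/2$. This proves (ii). For (iii), let $\phi$ be $\Delta$ on the side
of a minimum cut that contains $s$, and $0$ on the other side. Then
$N\le\kappa$ and $\PP(N=0)\ge(1+\Delta^2/\sigma_{\min}^2)^{-\kappa}$.\eop

\begin{Cor}\label{cor:minimax}
Uniformly over all masks, entries and variances,
\[
r^*(\delta,0)=(1+o(1))\sqrt{2R\log(1/\delta)}
\qquad\text{as }\delta\to0\text{ and }\iota\log(1/\delta)\to0 .
\]
Moreover, for all $\delta\le1/4$ and $h\ge0$, up to universal factors,
\[
\min\{r^*(\delta,h),\ \sigma_{\min}\}\asymp
\min\big\{\sqrt{R(\log(1/\delta)+h)},\ \sigma_{\min}\big\}.
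\]
\end{Cor}
\pf The first statement is Theorem~\ref{thm:sharp} together with
Proposition~\ref{prop:lower}(i). In the second, the lower bound is
Proposition~\ref{prop:lower}(ii). The upper bound follows from \eqref{eq:iota}
and Theorem~\ref{thm:trim} if $R(\ell+h)\le\sigma_{\min}^2/16$, and is trivial
otherwise.\eop

\begin{Rem}\label{rem:uncorr}
Independence cannot be weakened to uncorrelatedness. Let the whole noise vector
vanish with probability $1-4\delta$, and otherwise have independent Gaussian
coordinates of variances $\sigma_e^2/(4\delta)$. This noise is uncorrelated with
variances $\sigma_e^2$. The proof of (i) gives
$\Phi(-2r\sqrt{\delta/R})\le\frac14$ for every radius $r$, so
$r\ge\frac13\sqrt{R/\delta}$.
\end{Rem}

\subsection{The algorithms}
The error bars need no observations: $R$ and $\iota$ come from one Laplacian
system, and $R_k$ from one convex quadratic program. A radius $r$ for $\hat a$
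gives the confidence interval $[e^{\hat a-r},e^{\hat a+r}]$ for $A_{st}$.
Algorithm~\ref{alg} evaluates the estimates. After step~1 it uses
$|E|^{O(k)}$ arithmetic operations for each min--max.

\begin{algorithm}[h]
\caption{Estimates $\log A_{st}$.
\textit{Input:} mask, variances, data $y$, parameter $k$ (and $J,\delta$ for
$\tilde a$). \textit{Output:} $\hat a_k$ or $\tilde a$.}\label{alg}
\begin{algorithmic}[1]
\STATE Compute the flow $f$ attaining $R_k$, and sort its support topologically.
\STATE For each $W$ with $|W|\le2k$, compute $q_W^+$, $q_W^-$ and $\pi(W)$ by
one backward and one forward pass.
\STATE Set $X(W)=\sum_ef_e(1-q_W^+(e))(1-q_W^-(e))\,y_e/(1-\pi(W))$.
\STATE Return $\hat a_k$, or the average of $H(p_1),\dots,H(p_J)$.
\end{algorithmic}
\end{algorithm}

\section{Examples}
In this section all $\sigma_e$ equal $\sigma$.

\subsection{All entries at once}
For the full $(n\times n)$ mask, $R=(2n-1)\sigma^2/n^2$. Take $\delta=n^{-3}$.
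For large $n$, Theorem~\ref{thm:trim} estimates all log-entries within
$C\sigma\sqrt{(\log n)/n}$ with probability at least $1-1/n$. The linear
estimate is not even uniformly consistent. Indeed, let
$\varepsilon_e=\pm n\sigma$ with probability $1/(2n^2)$ each, and $0$ otherwise.
With probability at least $1/3$, exactly one entry is perturbed. Its own
observation has weight $R/\sigma^2$, so its error is at least $\sigma$.

\subsection{Rows with two observations}
Replace each edge of a completion graph by a path of odd length $d\ge3$. Every
observed entry now lies in a row or column with only two observations. For the
original entries, $R$ is multiplied by $d$ and $\iota$ is unchanged. So the
Gaussian radius is attained in the same range of $\delta$, however large $d$ is,
and even when this radius exceeds $\sigma$.

\subsection{The range of confidence levels}
For $\kappa$ disjoint paths of length three, $\iota=1/\kappa$ and
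$R=3\sigma^2/\kappa$. By Proposition~\ref{prop:lower}(iii),
$r^*(\delta,0)/\sqrt{R\ell}\to\infty$ as $\iota\ell\to\infty$. So the condition
$\iota\ell=O(1)$ for a radius of Gaussian order cannot be relaxed in general.

\section{Conclusion}
The variance computed by Kir\'aly and Theran also determines the best confidence
interval for an entry. With independent noise, and at accuracies well below the
noise level of one observation, two moments give the same radius as Gaussian
noise to first order, on every mask. Three questions remain open. We do not know
an estimator with these guarantees whose running time is polynomial in both
$|E|$ and $\log(1/\delta)$. We have not shown that Theorem~\ref{thm:trim} is
optimal when $R_k$ is much larger than $R$. Finally, our proofs rest on paths,
and we know no substitute for Lemma~\ref{lem:pack} for the circuits that replace
them in higher rank \citep{KTT15}.

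\appendix
\section{Proof of Theorem~\ref{thm:sharp}}\label{app}
Let $f=f^*$ and rescale so that $R=1$. Put $v_e=\sigma_e^2f_e^2$. Then
$\sum_ev_e=1$, and by Lemma~\ref{lem:basic},
\begin{equation}\label{eq:mass}
\sum_ev_eq_W(e)=\pi(W)\le\iota|W| .
\end{equation}
We first show that one deletion removes essentially at most one outlier. The
union bound is modeled on sample compression \citep{LW86}.

\begin{Lem}\label{lem:capture}
For all $B,D,K,\eta>0$ there is a $c>0$ such that the following holds when
$\iota\ell\le c$. Let $O$ contain each edge $e$ independently, with probability
at most $D\ell v_e$. Then, with probability at least $1-e^{-B\ell}$,
\[
\sum_{e\in O}q_W(e)\le|W|+\eta\ell\qquad\text{for all $W$ with }|W|\le2K\ell .
\]
\end{Lem}
\pf Put $\gamma=\eta/(8K)$. For a set $U$ of edges define
\[
F_U(w)=\sum_{e\in U}q_w(e),\qquad U^*=\{w:F_U(w)\ge\gamma\}.
\]

\emph{Step 1: $\pi(U^*)\le4\iota|U|/\gamma$.} Since $q_w\le q_w^++q_w^-$, the set
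$U^*$ is covered by the two sets
$U^\pm=\{w:\sum_{e\in U}q_w^\pm(e)\ge\gamma/2\}$. Apply
Lemma~\ref{lem:basic}(ii) to $U^\pm$ with the matching sign. We get
\[
|U|\ge\sum_{e\in U}q_{U^\pm}^\pm(e)\ge\frac\gamma2\sum_{w\in U^\pm}\alpha_w
\ge\frac{\gamma}{2\iota}\,\pi(U^\pm).
\]

\emph{Step 2: if the conclusion fails for some $W$, then some $U\subseteq O$
satisfies}
\begin{equation}\label{eq:witness}
\sum_{e\in O\setminus U}q_{U^*}(e)\ge\eta\ell/8 .
\end{equation}
For $e\in O$ let $W_e=\{w\in W:F_{O\setminus\{e\}}(w)\ge2\gamma\}$. If
$w\in W\setminus W_e$ for some $e$, then $F_O(w)<1+2\gamma$. Summing the
inequality $q_W(e)\le q_{W_e}(e)+\sum_{w\in W\setminus W_e}q_w(e)$ over $e\in O$
therefore gives
\[
\sum_{e\in O}q_{W_e}(e)\ge|W|+\eta\ell-(1+2\gamma)|W|\ge\eta\ell/2 .
\]
Let $U$ be a uniformly random subset of $O$. Given $e\notin U$, each $w\in W_e$
lies in $U^*$ with probability at least $\frac12$, by the symmetry between $U$
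and its complement in $O\setminus\{e\}$. So each path that meets $W_e$ meets
$U^*$ with conditional probability at least $\frac12$. The left side of
\eqref{eq:witness} thus has mean at least $\frac14\sum_{e\in O}q_{W_e}(e)$,
which proves Step~2.

\emph{Step 3.} Put $u=8(2D+B)/\eta$, and choose $c$ with
$4e^uDc/\gamma\le\log2$. For a fixed set $U$, the sum in \eqref{eq:witness} is
independent of the event $U\subseteq O$. By \eqref{eq:mass} and Step~1,
\[
\E\exp\Big(u\sum_{e\in O\setminus U}q_{U^*}(e)\Big)
\le\exp\big(e^uD\ell\,\pi(U^*)\big)\le2^{|U|}.
\]
So the probability that some $U\subseteq O$ satisfies \eqref{eq:witness} is at
most
\[
e^{-u\eta\ell/8}\sum_U\prod_{e\in U}(2D\ell v_e)
\le e^{-u\eta\ell/8+2D\ell}=e^{-B\ell},
\]
as required.\eop

We now prove the theorem. Put $K=B+2J+1$, so that $k\le K\ell$. Let $\clip_p$ be
the projection onto $[-p,p]$, and let $Y_p=\sum_e\clip_p(x_e)$. For a number
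$0<\theta<J^{-1/2}$ to be chosen, put
\[
T=\theta/\sqrt\ell<p_1,\qquad O=\{e:|x_e|>T\},\qquad
\bar x_e=x_e\mathbf 1\{e\notin O\}.
\]
We write $C_\eta$ for constants that depend only on $\eta$.

\medskip\noindent\emph{A good event.} Consider the following statements.
\begin{itemize}
\item[(a)] At most $k$ edges have $|x_e|>p_1$.
\item[(b)] $|Y_{p_j}|\le C_\eta\sqrt\ell$ for $j=1,\dots,J$.
\item[(c)] $|\sum_eq_W(e)\bar x_e|\le\eta\sqrt\ell$ whenever $|W|\le2k$.
\item[(d)] $\sum_{e\in O}q_W(e)\le|W|+\eta\ell$ whenever $|W|\le2k$.
\end{itemize}
The count in (a) has mean at most $p_1^{-2}=J\ell$, so by (F1) it fails with
probability at most $e^{-B\ell}$. The same holds for each $j$ in (b), by (F2),
because $|\E Y_{p_j}|\le1/p_j\le\sqrt{J\ell}$ and $p_j\le\ell^{-1/2}$. For (c),
apply Proposition~\ref{prop:unif} with $2k$ and $u=B\ell$. By \eqref{eq:mass},
$\vartheta\le2K\iota\ell$, and the bound obtained is at most
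\[
\sqrt\ell\,\Big(C\sqrt K\big(\vartheta^{1/4}+(K\theta^2)^{1/6}\big)
+C\sqrt{B\vartheta}+CB\theta+\vartheta/\theta\Big).
\]
This is at most $\eta\sqrt\ell$ if we choose first $\theta$ and then $c(\eta)$
small enough, both depending only on $\eta$. After decreasing $c(\eta)$ again,
(d) is Lemma~\ref{lem:capture} with $D=\theta^{-2}$. So (a)--(d) all hold except
with probability $(J+3)e^{-B\ell}\le e^{-\ell}$.

\medskip\noindent\emph{Prices act as clipping.} Assume (a)--(d), and let $p$ be
one of the $p_j$. Take $S=\{e:x_e>p\}$. Then $S\subseteq O$ and $|S|\le k$. Let
$|S'|\le k$ and $W=S\cup S'$. Since $q_W=1$ on $S$, (d) gives
\[
\sum_{e\in O\setminus S}q_W(e)\le|W|-|S|+\eta\ell\le|S'|+\eta\ell .
\]
Outside $S$ we have $x_e\le\clip_p(x_e)$. Using (c) and $p\le\ell^{-1/2}$, we
obtain
\begin{align*}
\sum_e(1-q_W(e))x_e
&\le Y_p-p|S|-\sum_{e\notin S}q_W(e)\clip_p(x_e)\\
&\le Y_p-p|S|+\Big|\sum_eq_W(e)\bar x_e\Big|+p\sum_{e\in O\setminus S}q_W(e)\\
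&\le Y_p-p|S|+p|S'|+2\eta\sqrt\ell .
\end{align*}
By (b) and $pk\le K\sqrt\ell$, the last line has absolute value at most
$C_\eta\sqrt\ell$. Also $\pi(W)\le2K\iota\ell$. So for small $c(\eta)$, dividing
that line by $1-\pi(W)$ increases it by at most $\eta\sqrt\ell$. By
\eqref{eq:err}, $H(p)-a\le Y_p+3\eta\sqrt\ell$.

For the other direction, bound the maximum in $H(p)$ from below by the choice
$S'=\{e:x_e<-p\}$. The same computation for $-x$, with the roles of $S$ and $S'$
exchanged, applies to every $S$. Hence
\begin{equation}\label{eq:clip}
|H(p_j)-a-Y_{p_j}|\le3\eta\sqrt\ell\qquad(j=1,\dots,J).
\end{equation}

\medskip\noindent\emph{Averaging over the prices.} This last step is the
exponential moment argument of \citet{Cat12}, with the influence function of
\citet{CG17}. Put $\lambda=\sqrt{2\ell}$ and
$\psi=\frac1J\sum_{j=1}^J\clip_{\sqrt{2j/J}}$. Then
\[
Y:=\frac1J\sum_jY_{p_j}=\frac1\lambda\sum_e\psi(\lambda x_e).
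\]
Define $\psi_0$ by $\psi_0(0)=0$ and $\psi_0'(z)=(1-z^2/2)_+$. The derivative of
$\log(1+z+z^2/2)$ is at least $\psi_0'$ for $z\ge0$ and at most $\psi_0'$ for
$z\le0$. So $e^{\psi_0(z)}\le1+z+z^2/2$.

Almost everywhere, $\psi'(z)=(1-\lfloor Jz^2/2\rfloor/J)_+$, and hence
\[
|\psi'(z)-\psi_0'(z)|\le\min\{1/J,\ z^2/2\}\le|z|/\sqrt{2J}.
\]
Thus $|\psi(z)-\psi_0(z)|\le\eta z^2/(2\sqrt2)$. Both functions are bounded by
$\sqrt2$, and $e^{\sqrt2}/\sqrt2<3$, so
\[
e^{\psi(z)}\le1+z+(1+3\eta)z^2/2 .
\]
The function $\psi$ is odd, and the $x_e$ are independent and centered with
total variance at most $1$. Therefore $\E e^{\pm\lambda Y}\le e^{(1+3\eta)\ell}$.
By Markov's inequality, except with probability $2e^{-\ell}$,
\[
|Y|\le(2+3\eta)\ell/\lambda=(1+\tfrac32\eta)\sqrt{2\ell}.
\]
Together with \eqref{eq:clip}, this gives $|\tilde a-a|\le(1+4\eta)\sqrt{2\ell}$
except with probability $3e^{-\ell}<\delta$.\eop

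\end{document}
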